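# Singularity-Free Adaptive Safety-Critical Control: What Continuous Adaptive Laws Must Know About the Control-Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive safety filter can become infeasible when its estimate of the control-input matrix turns singular. This paper studies the prior knowledge that a continuous adaptive law needs to prevent this. For a square, linearly parameterized input matrix on a compact safe set, it suffices that its ratio to a known nominal matrix have no eigenvalue in $(-\infty,0]$. Under this condition, a locally Lipschitz correction of least squares keeps the estimate uniformly invertible without excitation or switching. Given unconstrained inputs, known uncertainty bounds and a parameter-independent barrier condition, the resulting filter is always feasible. For large enough adaptation gains it is safe from any prescribed positive initial margin. Two converses are proved for adaptive laws that depend continuously on the data, do not choose their inputs, and converge uniformly on the excited directions. First, every open, coordinate-free assumption that holds for the nominal matrix and admits such a singularity-free law implies the eigenvalue condition. Second, covering a dense set of $n\times n$ input matrices by semialgebraic classes that admit such laws takes exactly $2^n$ classes.

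**Keywords:** Safety-critical control; Control barrier functions; Adaptive control; Loss of controllability; Fundamental limitations

## 1. Introduction

A control barrier function (CBF) turns a state constraint into an affine constraint on the input, which a quadratic program (QP) enforces with the least change to a nominal controller [1]. Adaptive CBFs (aCBFs) do the same with an online estimate in place of an unknown parameter [2,3]. If the parameter enters the control-input matrix, the estimated matrix may become singular although the true one is not. The QP can then have no solution.

This is the loss-of-controllability problem of adaptive control [4,5]. With one input, it is avoided by knowing the sign of the gain. Several substitutes for that sign are used with more inputs. They include definiteness of the symmetric part of the input matrix, possibly after multiplication by a known matrix [6,7], and knowledge of the signs of its leading principal minors [8,9]. For linear plants, such knowledge can be dispensed with by hysteresis switching [10–12], or by designs that are not based on a continuous invertible estimate [13,14].

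In safe control, Wang and Xu [15] obtained a singularity-free aCBF design for input matrices that are diagonal with known signs or have a uniformly definite symmetric part. In the second case their input is always parallel to the barrier gradient. They asked for weaker assumptions and less conservative designs. Uncertain input matrices are also treated in [16–18]. The filter of [18] relies on a backup controller valid for all parameters, while the method of [19] explores whenever its filter is infeasible. To our knowledge, it has remained open which property of a matrix is the right substitute for the sign, and how much prior knowledge a continuous law cannot do without.

We answer both questions for the class of laws in Definition 1. Let $\tilde g$ be the true input matrix and $g_0$ a nominal one. The substitute for the sign is that *$\tilde g g_0^{-1}$ has no eigenvalue in $(-\infty,0]$*. For invertible matrices, this says that no input is sent in exactly opposite directions by $\tilde g$ and $g_0$. The results are the following.

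1. For state-dependent, linearly parameterized matrices on a compact safe set, this condition yields a singularity-free adaptive law (Theorem 1). With unconstrained inputs and known uncertainty bounds, it yields a safe aCBF-QP controller (Theorem 2). On compact sets it includes the definiteness and minor conditions above.
2. The condition cannot be enlarged to any bigger open set. It is implied by every admissible open, coordinate-free condition that the nominal matrix satisfies (Theorem 3). For connected conditions of this kind, an obstruction persists even if the controller probes (Proposition 3).
3. If prior knowledge is expressed by polynomial inequalities, then exactly $n$ bits are needed to cover a dense set of $n$-input plants (Theorem 4). The signs of the leading minors therefore cannot be replaced by a shorter semialgebraic list.

Correcting a least-squares estimate through its covariance matrix is an idea of Lozano and coauthors [10], applied to input matrices in [11]. There the correction is selected with hysteresis. Our contribution to the design is a smooth selection, based on a factorization of Ballantine and Johnson [20]. The converses use homotopy obstructions, in the tradition of Brockett [21].

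Section 2 states the problems. Section 3 gives the design and Section 4 the converses. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries & Problem Statement

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\underline\sigma$ for the smallest singular value. Let $\mathrm{He}(M)=M+M^\top$ and $a_+=\max\{a,0\}$. The vectors $e_i$ are the standard basis, $GL_n$ is the set of invertible real $n\times n$ matrices, and $\mathbb S^{n-1}$ is the unit sphere. Gradients such as $h_x$ are row vectors. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. The central object is the open set
$$\mathscr N=\{B\in\mathbb R^{n\times n}: B\text{ has no eigenvalue in }(-\infty,0]\}.$$

### 2.2. Control Barrier Function

For a known system $\dot x=f(x)+g(x)u$, a locally Lipschitz feedback satisfying $h_x(f+gu)+\gamma h\ge0$ with $\gamma>0$ keeps $h$ nonnegative [1]. The CBF-QP selects the input that satisfies this inequality and is closest to a nominal input $u_d$.

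### 2.3. Problem Formulation

As in [15], consider
$$\dot x=f(x)+f_u(x)+\begin{pmatrix}\mathbf 0_m\\ A\varphi(x)+\tilde g(x)u\end{pmatrix},\qquad \tilde g(x)=g(x)+A\Psi(x).\tag{1}$$
Here $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^n$, and $u\in\mathbb R^n$ is unconstrained. The matrix $A\in\mathbb R^{n\times p}$ and the function $f_u$ are unknown. The functions $f$, $g$, $\varphi(x)\in\mathbb R^p$ and $\Psi(x)\in\mathbb R^{p\times n}$ are known. All functions are locally Lipschitz. The entrywise parameterization of [15] takes this form after stacking its regressors.

The safe set $\mathscr C=\{x:h(x)\ge0\}$ is compact, and $h_x$ is locally Lipschitz. The nominal input $u_d(x,t)$ is continuous, bounded on $\mathscr C\times[0,\infty)$, and locally Lipschitz in $x$ uniformly in $t$.

Let $g_0(x)$ be a known, locally Lipschitz, invertible matrix function, and define
$$\mathscr A=\{A'\in\mathbb R^{n\times p}:(g(x)+A'\Psi(x))g_0(x)^{-1}\in\mathscr N\ \text{ for all }x\in\mathscr C\}.$$
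This set is open because $\mathscr C$ is compact. It need not be convex.

**Assumption 1.** The matrix $A$ belongs to a known compact set $\Theta\subset\mathscr A$.

**Assumption 2.** There are a known $\bar d\ge0$ and a known locally Lipschitz function $\mathscr M$ such that $\|f_u\|\le\bar d$ and $h_x(f+f_u)\ge\mathscr M$ on $\mathscr C$.

**Remark 1.** If $\mathrm{He}(\tilde gK)\succ0$, or more generally $-\tilde gK$ is Hurwitz, for a known $K$, then $g_0=K^{-1}$ is admissible. If the leading principal minors have known nonzero signs on a compact family, Lemma 2 in the Appendices supplies $g_0$. In particular, on a compact safe set, the parameter bounds of [15] together with either its Assumption 3 or its Assumption 5 imply Assumption 1.

**Problem 1.** Under Assumptions 1 and 2, design a continuous adaptive law whose estimate of $\tilde g$ stays invertible, and a safe controller based on it.

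For the converses, consider the simplest instance $\dot x=Bu$, and give the adaptive law the exact signals $u$ and $y=Bu$. An adaptive law is any rule that turns these signals into an estimate $\hat g(t)$ of $B$. Its order and structure are arbitrary. It does not choose $u$, just as the estimator in an inactive safety filter does not.

We test the law only on the inputs
$$u(t)=S(\sin t,\sin 2t,\dots,\sin nt)^\top,\qquad S\in\mathbb R^{n\times n},\quad \|S\|\le1.$$
The signals are then determined by $(S,BS)$, so we write $\hat g(t;S,BS)$.

**Definition 1.** A compact set $\Theta\subset GL_n$ is *adaptable* if some adaptive law has the following properties on $\mathscr D=\{(S,BS):\|S\|\le1,\ B\in\Theta\}$:

- (P1) For each $t$, the map $\hat g(t;\cdot)$ is continuous on $\mathscr D$.
- (P2) There is $b>0$ such that $\underline\sigma(\hat g(t;\cdot))\ge b$ on $\mathscr D$ for all $t$.
- (P3) $\|(\hat g(t;S,BS)-B)S\|\to0$ as $t\to\infty$, uniformly on $\mathscr D$.

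A set $\mathscr G\subset GL_n$ is adaptable if all its compact subsets are.

**Remark 2.** Property (P3) asks for convergence only on the excited directions, at any rate. Suppose that a law satisfies (P1) and converges in each experiment, but not uniformly. Then it bursts: there is $\epsilon>0$ such that, for every $\eta>0$, the error in some noise-free experiment falls below $\eta$ and later exceeds $\epsilon$. Indeed, by compactness there is a time $T_\eta$ by which every experiment has had an error below $\eta$, and non-uniformity supplies an error above $\epsilon$ after $T_\eta$.

**Problem 2.** Find the weakest coordinate-free assumption that makes a class of input matrices adaptable, and the number of adaptable classes needed to cover all plants.

## 3. Singularity-Free aCBF-QP-Based Control Design

We first construct a smooth map that moves a matrix into $\mathscr N$ along prescribed directions. We then apply it to a least-squares estimate, along the directions that the data have not yet determined.

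### 3.1. A Smooth Correction

Let $\mathscr X$ be the set of pairs $(G,Q)$ of $n\times n$ matrices such that $G+\Xi Q\in\mathscr N$ for some $\Xi$. The admissible $\Xi$ need not form a convex set, but a multiplier restores convexity. Consider
$$\min_{M,W\in\mathbb R^{n\times n}}\ \|M\|^2+\|W\|^2-\log\det\mathrm{He}(M)-\log\det\mathrm{He}(MG+WQ)\tag{2}$$
on the domain where both symmetric matrices are positive definite.

**Proposition 1.** *The set $\mathscr X$ is open. For $(G,Q)\in\mathscr X$, problem (2) has a unique minimizer $(M,W)$. The map $\Xi(G,Q)=M^{-1}W$ is real analytic on $\mathscr X$, and $G+\Xi(G,Q)Q\in\mathscr N$.*

*Proof.* The set $\mathscr X$ is open because $\mathscr N$ is. If $G+\Xi'Q\in\mathscr N$, Lemma 1 gives $M$ with $\mathrm{He}(M)\succ0$ and $\mathrm{He}(M(G+\Xi'Q))\succ0$. Thus $(M,M\Xi')$ lies in the domain of (2), which is open and convex.

The objective tends to $+\infty$ at the boundary of the domain and at infinity, and its Hessian is at least $2I$. It therefore has a unique critical point, which is its minimizer. By the analytic implicit function theorem, this point depends analytically on $(G,Q)$.

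Finally, $M$ is invertible and $M(G+M^{-1}WQ)=MG+WQ$. Lemma 1 then gives $G+M^{-1}WQ\in\mathscr N$. ∎

### 3.2. The Adaptive Law

If $\bar d>0$, fix $r>0$ such that the closed $r$-neighborhood of $\Theta$ lies in $\mathscr A$, and put $\vartheta=\sqrt p\,\bar d/r$. If $\bar d=0$, put $r=\vartheta=0$.

Given signals $v(t)\in\mathbb R^p$ and $y(t)\in\mathbb R^n$ and a gain $k>0$, run least squares with a dead zone:
$$\dot Z=\rho\,(y-Zv)(Pv)^\top,\qquad \dot P=-\rho\,Pv(Pv)^\top,\qquad Z(0)=0,\quad P(0)=I.\tag{3}$$
If $\vartheta=0$, then $\rho=k$. Otherwise $\rho=k(1-\vartheta^2/\|Pv\|^2)_+$, with $\rho=0$ when $Pv=0$.

At a state $x$, define
$$G=(g+Z\Psi)g_0^{-1},\qquad R=P\Psi g_0^{-1},\qquad \beta=\Xi(G,R^\top R)R^\top,$$
and take as estimates
$$\hat A=Z+\beta P,\qquad \hat g=g+\hat A\Psi=(G+\beta R)g_0.\tag{4}$$
These are locally Lipschitz functions of $(Z,P,x)$ on the open set $\mathscr O$ where $(G,R^\top R)\in\mathscr X$. By Proposition 1, $\hat gg_0^{-1}\in\mathscr N$ on $\mathscr O$.

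**Theorem 1.** *Suppose that Assumption 1 holds. There are a compact set $\mathscr K\subset\mathscr O$ and constants $b,c_0>0$, independent of $k$, with the following property. For any continuous signals on an interval $[0,t_1)$ with $\|y-Av\|\le\bar d$, the solution of (3) exists on that interval, and for all $t\in[0,t_1)$ and $x\in\mathscr C$:*

*(i) $(Z,P,x)\in\mathscr K$ and $\underline\sigma(\hat g)\ge b$;*

*(ii) $\|(\hat A-A)v\|\le c_0\|Pv\|+r\sqrt{\|v\|\,\|Pv\|}$, and $\int_0^{t_1}(\|Pv\|-\vartheta)_+^2\,dt\le p/k$;*

*(iii) $\int_0^{t_1}(\|\dot Z\|+\|\dot P\|)\,dt\le(1+\|A\|)p+r\sqrt p$.*

*Proof.* Since $\frac{d}{dt}P^{-1}=\rho vv^\top$, we have $0\prec P\preceq I$. Taking the trace in (3) gives
$$\int\|\dot P\|\,dt=\int\rho\|Pv\|^2dt\le p.\tag{5}$$
Moreover, $\rho\|Pv\|^2=k(\|Pv\|^2-\vartheta^2)_+\ge k(\|Pv\|-\vartheta)_+^2$. This proves the integral bound in (ii).

Let $d=y-Av$ and $D=Z-A(I-P)$. Then $D(0)=0$ and $\dot D=\rho(d-Dv)(Pv)^\top$. The function $V=\mathrm{tr}(DP^{-1}D^\top)$ satisfies
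$$\dot V=2\rho(d-Dv)^\top Dv+\rho\|Dv\|^2=\rho\|d\|^2-\rho\|d-Dv\|^2.$$
If $\bar d>0$, then $\rho$ vanishes unless $\|Pv\|>\vartheta$, so (5) gives $\int\rho\|d\|^2dt\le p\bar d^2/\vartheta^2=r^2$. The bound $r^2$ also holds if $\bar d=0$. Therefore
$$\|D\|^2\le V\le r^2,\qquad \int\rho\|d-Dv\|^2dt\le r^2.\tag{6}$$
The solution is bounded, so it exists on $[0,t_1)$. For $x\in\mathscr C$, the triple $(Z,P,x)$ lies in the compact set
$$\mathscr K=\{(A'(I-P)+D,\,P,\,x):A'\in\Theta,\ \|D\|\le r,\ 0\preceq P\preceq I,\ x\in\mathscr C\}.$$

We claim that $\mathscr K\subset\mathscr O$. At a point of $\mathscr K$ we have $Z+A'P=A'+D\in\mathscr A$, and hence $G+A'R\in\mathscr N$. The matrices $R$ and $R^\top R$ have the same row space, so $A'R=\Xi'R^\top R$ for some $\Xi'$. Thus $(G,R^\top R)\in\mathscr X$, which proves the claim. Now $\hat g$ is continuous and invertible on $\mathscr K$, and (i) follows.

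Let $c_0>0$ bound $\|\beta-A\|$ over $\mathscr K\times\Theta$. We have
$$\hat A-A=(\beta-A)P+D,\tag{7}$$
and $\|Dv\|^2\le V\,v^\top Pv\le r^2\|v\|\|Pv\|$. This completes (ii).

By (5), (6) and the Cauchy–Schwarz inequality, $\int\|\dot D\|dt\le r\sqrt p$. Since $\dot Z=\dot D-A\dot P$, (iii) follows. ∎

**Remark 3.** When $\bar d=0$, the law (3)–(4) does not use $\Theta$. One law then serves every $A\in\mathscr A$, with no known parameter bound or gain bound. Its prediction error satisfies $\int\|(\hat A-A)v\|^2dt\le c_0^2p/k$ for arbitrary regressors.

### 3.3. Safe Control Design

Let $w=\varphi+\Psi u$, and let $f_2$ and $f_{u,2}$ be the last $n$ entries of $f$ and $f_u$. The signals in (3) are generated without measuring $\dot x$:
$$\dot v=\omega(w-v),\qquad \dot\chi=f_2+gu+y,\qquad y=\omega(x_2-\chi),\tag{8}$$
where $\omega>0$, $v(0)=0$ and $\chi(0)=x_2(0)$.

For constants $\gamma,\delta>0$ and $\kappa\ge0$, put
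$$\Phi_0=\mathscr M+h_{x_2}\hat A\varphi+\gamma h-\delta-\kappa\|h_{x_2}\|,\qquad \Phi_1=h_{x_2}\hat g.$$
The controller is
$$\min_{u\in\mathbb R^n}\|u-u_d\|^2\quad\text{s.t.}\quad\Phi_0+\Phi_1u\ge0.\tag{aCBF-QP}$$
When it is feasible, its solution is
$$u=u_d+\frac{(-\Phi_0-\Phi_1u_d)_+}{\|\Phi_1\|^2}\,\Phi_1^\top,\tag{9}$$
with $u=u_d$ if $\Phi_1=0$.

**Theorem 2.** *Consider system (1) in the setting of Section 2.3. Suppose that*

*(i) Assumptions 1 and 2 hold;*

*(ii) $\mathscr M(x)+\gamma h(x)>\delta$ at every $x\in\mathscr C$ with $h_{x_2}(x)=0$.*

*Then there are constants $\kappa\ge0$ and $c,\bar u>0$, depending only on known quantities and with $\kappa=0$ if $\bar d=0$, for which the following holds. Let*
$$0<\epsilon\le\frac{\delta}{2\gamma},\qquad h(x(0))\ge\epsilon,\qquad c\Big(\frac1k+\frac1\omega\Big)\le\frac\epsilon2.$$
*Then the closed loop formed by (1), (3), (4), (8) and (9) has a unique solution on $[0,\infty)$. For all $t\ge0$, the aCBF-QP is feasible, $\|u(t)\|\le\bar u$, and $h(x(t))\ge\epsilon/2$.*

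*Proof.* We work on the open set where $h>0$ and $(Z,P,x)\in\mathscr O$. There $\hat g$ is invertible, so $\Phi_1=0$ only if $h_{x_2}=0$. Near such a point, (ii) gives $\Phi_0+\Phi_1u_d>0$, and hence $u=u_d$. Thus the QP is feasible and (9) is locally Lipschitz. Consider the unique maximal solution in this open set.

By (1) and (8), $d=y-Av$ satisfies $\dot d=\omega(f_{u,2}-d)$ and $d(0)=0$. Hence $\|d\|\le\bar d$, and Theorem 1 applies. Where $h_{x_2}\ne0$, (9) gives
$$\|u-u_d\|\le\frac1b\left(\frac{(\delta-\mathscr M-\gamma h)_+}{\|h_{x_2}\|}+\|\hat A\varphi+\hat gu_d\|+\kappa\right).$$
The first term is bounded on $\mathscr C$, because its numerator vanishes near $\{h_{x_2}=0\}$. The second is bounded on $\mathscr K$. So there is $c_1$, independent of $\kappa$, $k$ and $\omega$, such that $\|u\|$ and $\|w\|$ are at most $\bar u=c_1(1+\kappa)$. By (8), also $\|v\|\le\bar u$.

Take the least $\kappa\ge0$ satisfying
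$$\kappa\ge c_0\vartheta+r\sqrt{c_1(1+\kappa)\vartheta}.$$
It exists because the right side is sublinear in $\kappa$, and it is zero if $\bar d=0$. With $\xi=(\|Pv\|-\vartheta)_+$, Theorem 1(ii) yields
$$\|(\hat A-A)v\|\le\kappa+c_0\xi+r\sqrt{\bar u\xi}.$$
Set $q=h_{x_2}(\hat A-A)$. Below, $c_2,c_3,c_4$ are constants independent of $k$, $\omega$, $A$, $f_u$ and $x(0)$. Young's inequality gives
$$|qv|\le\kappa\|h_{x_2}\|+\delta/4+c_2\xi^2.\tag{10}$$
The function $q$ is Lipschitz on $\mathscr K$, and $\dot x$ is bounded. Hence, for almost all $t$,
$$(1+\gamma)|qv|\le c_3,\qquad \gamma|qv|+|\dot qv|\le c_3(1+\|\dot Z\|+\|\dot P\|).\tag{11}$$

The QP constraint implies $\dot h\ge-\gamma h+\delta+\kappa\|h_{x_2}\|-qw$. Define $\bar h=h+qv/\omega$. Using $\dot v=\omega(w-v)$, and then (10) and (11), we obtain
$$\begin{aligned}\dot{\bar h}&\ge-\gamma\bar h+\delta+\kappa\|h_{x_2}\|-qv+\frac{\gamma qv+\dot qv}{\omega}\\&\ge-\gamma\bar h+\frac{3\delta}4-\frac{c_3}\omega-c_2\xi^2-\frac{c_3}\omega(\|\dot Z\|+\|\dot P\|).\end{aligned}$$
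By Theorem 1(ii) and (iii), the last two terms have total integral at most $c_2p/k+c_4/\omega$ in absolute value.

Choose $c=\max\{c_2p,\ c_3+c_4,\ \gamma c_3\}$. The gain condition then gives $\omega\ge4c_3/\delta$, so $3\delta/4-c_3/\omega\ge\delta/2$. We integrate the inequality, using $\bar h(0)=h(x(0))$ and $|h-\bar h|\le c_3/\omega$, and find
$$h(x(t))\ge\min\Big\{h(x(0)),\frac\delta{2\gamma}\Big\}-c\Big(\frac1k+\frac1\omega\Big)\ge\frac\epsilon2.$$
All states therefore remain in a compact subset of the open set, and the solution is global. ∎

**Remark 4.** Condition (ii) contains no unknown parameter and no estimate. It follows, for a suitable $\delta$, from the non-emptiness condition in [15, Theorem 2]. The input bound $\bar u$ does not grow as $\epsilon\to0$.

**Remark 5.** The input (9) is not restricted to multiples of $h_{x_2}^\top$, which was the source of conservatism noted in [15, Remark 7]. If $\bar d=0$ and $\int_0^{t_0}vv^\top dt\succeq\mu I$, then (7) gives $\|\hat A-A\|\le c_0/(1+k\mu)$ for $t\ge t_0$. The price is a full least-squares estimator in place of the two scalar laws of [15]. Problem (2) has $2n^2$ unknowns, whatever the value of $p$.

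## 4. Necessary Prior Knowledge of the Control-Input Matrix

All converses are proved for constant matrices. They therefore also restrict any assumption imposed pointwise on a state-dependent matrix.

### 4.1. Optimality of the Eigenvalue Condition

The basic obstruction is the following. Once the responses to some inputs are known, the possible responses to one more input must not surround the origin.

**Proposition 2.** *Let $\Theta\subset GL_n$ be compact, let $T_1,T_2\in GL_n$, and let $1\le j\le n$. Let $\Sigma$ be the boundary of a compact convex neighborhood of $0$ in $\mathbb R^j$. Suppose that for every $z\in\Sigma$ there is $B\in\Theta$ such that $C=T_1^{-1}BT_2$ satisfies*
$$Ce_j=(z,0),\qquad Ce_i=e_i\quad(i>j).$$
*Then $\Theta$ is not adaptable.*

*Proof.* Suppose that a law satisfies (P1)–(P3). For $\tau\in[0,1]$, let $E_\tau=\mathrm{diag}(0,\dots,0,\tau,1,\dots,1)$, with $\tau$ in position $j$. Put $S_\tau=aT_2E_\tau$, where $a>0$ is small enough that $\|S_\tau\|\le1$. The matrix $B$ associated with $z$ produces the data $BS_\tau=aT_1Y(\tau,z)$, where
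$$Y(\tau,z)=[\,0\ \cdots\ 0\quad\tau(z,0)\quad e_{j+1}\ \cdots\ e_n\,].$$

Fix a time $t$ and define
$$\hat C(\tau,z)=T_1^{-1}\,\hat g\big(t;S_\tau,aT_1Y(\tau,z)\big)\,T_2.$$
By (P1), this map is continuous on $[0,1]\times\Sigma$. It does not depend on $z$ when $\tau=0$. By (P2), $\underline\sigma(\hat C)\ge b'$ for some $b'>0$ independent of $t$. By (P3), we can take $t$ so large that, on $[0,1]\times\Sigma$,
$$\|\hat CE_\tau-Y\|<\min\{b',\ \mathrm{dist}(0,\Sigma)\}.$$

Replacing the last $n-j$ columns of $\hat C$ by $e_{j+1},\dots,e_n$ changes it by less than $b'$. The resulting matrix is invertible and block triangular. Hence the leading $j\times j$ block of $\hat C$ is invertible, and its last column $F(\tau,z)\in\mathbb R^j$ never vanishes.

The map $F(0,\cdot)$ is constant, and $\|F(1,z)-z\|<\|z\|$. Thus the inclusion of $\Sigma$ in $\mathbb R^j\setminus\{0\}$ is homotopic to a constant. This is impossible. For $j\ge2$ the inclusion has degree one, and for $j=1$ it meets both components. ∎

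An assumption on the pair $(\tilde g,g_0)$ is *coordinate-free* if it is preserved by $(\tilde g,g_0)\mapsto(T_1\tilde gT_2,\,T_1g_0T_2)$ for all $T_1,T_2\in GL_n$. Equivalently, it has the form $\tilde gg_0^{-1}\in\mathscr G$ for a set $\mathscr G$ that is invariant under similarity. It holds for the nominal matrix itself if $I\in\mathscr G$.

**Theorem 3.** *For every $n\ge1$:*

*(i) The set $\mathscr Ng_0$ is adaptable for every $g_0\in GL_n$.*

*(ii) No open set $\mathscr G$ with $\mathscr N\subsetneq\mathscr G\subset GL_n$ is adaptable.*

*(iii) If $\mathscr G\subset GL_n$ is open, adaptable, invariant under similarity, and contains $I$, then $\mathscr G\subset\mathscr N$.*

*Proof.* (i) Apply Theorem 1 to a compact subset, with $g=0$, $\Psi=I$, $A=B$, $v=u$, $\bar d=0$ and $k=1$. Continuous dependence of solutions gives (P1), and Theorem 1(i) gives (P2).

For $t\ge2\pi$, orthogonality of the sinusoids gives $P^{-1}\succeq I+\mu SS^\top$ with $\mu=\pi\lfloor t/(2\pi)\rfloor$. Therefore $\|PS\|^2\le\mathrm{tr}(S^\top PS)\le n/\mu$. By (7), $\|(\hat g-B)S\|\le c_0\sqrt{n/\mu}$, which proves (P3).

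For (ii) and (iii), suppose that $\mathscr G$ contains a matrix $B_0\notin\mathscr N$. Then $B_0u=-au$ for some $a>0$ and some unit vector $u$. It suffices to find a sphere $\Sigma$ that encloses the origin and lies in $\mathscr Gu=\{Bu:B\in\mathscr G\}$. Indeed, the map $B\mapsto Bu$ is open, so the images of finitely many closed balls in $\mathscr G$ then cover $\Sigma$. Proposition 2 applies to the union of these balls, with $j=n$, $T_1=I$ and $T_2e_n=u$.

(ii) Let $\Sigma$ be the sphere of radius $a$ about the origin. The point $-au$ equals $B_0u$. Every other point equals $aQu$, where $Q$ is the identity or a plane rotation through an angle less than $\pi$. Such a matrix $aQ$ lies in $\mathscr N$.

(iii) Let $\Sigma$ be the sphere with diameter $[-au,u]$. The two endpoints are $B_0u$ and $Iu$. Any other $z\in\Sigma$ is linearly independent of $u$, so there is a vector $\ell$ with $\ell^\top u=\ell^\top z=1$. The matrix $E=(z-u)\ell^\top$ is nilpotent of rank one, and is therefore similar to $\eta E$ for every $\eta>0$. Since $I+\eta E\in\mathscr G$ for small $\eta$, we have $I+E\in\mathscr G$. Finally, $(I+E)u=z$. ∎

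Definition 1 does not let the law choose its input. The next result allows any dependence of the input on the plant after time zero, and so covers closed-loop probing. In it, $\nu$ is a commanded value of $Bu$.

**Proposition 3.** *Let $\mathscr G\subset GL_n$ be open, connected and invariant under similarity, with $I\in\mathscr G$ and $\mathscr G\not\subset\mathscr N$. There is a compact set $\Theta\subset\mathscr G$ with the following property. Let $u:[0,T]\times\Theta\times\mathbb S^{n-1}\to\mathbb R^n$ be continuous. If $u(0,B,\nu)$ does not depend on $B$, and $\|Bu(T,B,\nu)-\nu\|<1$ for all $(B,\nu)$, then $u$ vanishes at some point.*

*Proof.* By connectedness, all determinants in $\mathscr G$ are positive, so $n\ge2$. Take a matrix in $\mathscr G$ with a negative eigenvalue. Put it in block triangular form and perturb that eigenvalue to make it simple. By similarity invariance, $\mathscr G$ then contains a matrix $B_0=\mathrm{diag}(-a,B')$ with $a>0$ and $\det B'<0$.

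The reflection $F=\mathrm{diag}(-1,1,\dots,1)$ commutes with $B_0$. For a path $\Gamma$ from $I$ to $B_0$ in $GL_n$, let $\ell(\Gamma)$ be the loop that follows $\Gamma$ and returns along $F\Gamma F$. The group $\pi_1(GL_n,I)$ is $\mathbb Z$ for $n=2$ and $\mathbb Z/2$ for $n\ge3$. It is generated by a full rotation of the first coordinate plane, and conjugation by $F$ reverses this rotation. Changing $\Gamma$ therefore changes the class of $\ell(\Gamma)$ by an even multiple of the generator.

One choice of $\Gamma$ first rotates that plane through $\pi$, and then moves to $B_0$ through matrices that commute with $F$. For this choice, $\ell(\Gamma)$ is the generator. Hence $\ell(\Gamma)$ is noncontractible for every $\Gamma$. Now choose $\Gamma$ inside $\mathscr G$, and let $\Theta$ be the image of the resulting loop $B(\alpha)$, $\alpha\in\mathbb S^1$.

Suppose that $u$ never vanishes. The segment from $u(T,B,\nu)$ to $B^{-1}\nu$ avoids zero. Hence the map
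$$(\alpha,\nu)\mapsto B(\alpha)^{-1}\nu/\|B(\alpha)^{-1}\nu\|$$
is homotopic to a map that does not depend on $\alpha$.

We use the following classical fact [22]. The Hopf construction assigns to each homotopy class of maps $\mathbb S^1\times\mathbb S^{n-1}\to\mathbb S^{n-1}$ an element of $\pi_{n+1}(\mathbb S^n)$. This element is zero for maps independent of the first factor. On loops of rotations, the construction gives the homomorphism $J:\pi_1(SO(n))\to\pi_{n+1}(\mathbb S^n)$, which is an isomorphism for $n\ge2$.

By polar decomposition, $B(\alpha)^{-1}$ deforms to a noncontractible loop of rotations. Its image under $J$ is nonzero, which is a contradiction. ∎

A certainty-equivalence input $u=\hat g^{-1}(\nu+\zeta)$, with invertible $\hat g$ and a probing signal $\|\zeta\|<1$, never vanishes. So no continuous controller of this form can bring the command error below one at a common time for all plants in $\Theta$ and all commands.

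### 4.2. The Amount of Prior Knowledge

Suppose that the designer is told which of $N$ classes contains the plant, and may use a different adaptive law for each class. This is $\log_2N$ bits of prior knowledge. We allow arbitrary semialgebraic classes. By quantifier elimination, these include polynomial conditions on eigenvalues and minors, and the solvability of linear matrix inequalities.

**Theorem 4.** *The least number of adaptable semialgebraic sets whose union is dense in $GL_n$ is exactly $2^n$. The least number whose union is all of $GL_n$ lies between $2^n$ and $n^32^n$.*

*Proof.* We begin with the lower bound. Let $\mathscr G_1,\dots,\mathscr G_N$ be adaptable semialgebraic sets with dense union. They are defined by sign conditions on a finite family $\mathscr P$ of nonzero polynomials.

*Step 1: We construct $2^n$ families, each contained in one class.* Choose an integer $K\ge2$ greater than all degrees in $\mathscr P$. For $s\in\{\pm1\}^n$ and $0<\tau<1$, put
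$$\epsilon_i=\tau^{K^i},\qquad\Delta_s=\mathrm{diag}(s_1\epsilon_1,\dots,s_n\epsilon_n).$$
For $\pi\in\mathscr P$, expand
$$\pi(U\,\mathrm{diag}(d)\,V)=\sum_\alpha c_{\pi,\alpha}(U,V)\,d^\alpha.$$
Not all the coefficient polynomials vanish identically. Under the substitution $d_i=s_i\epsilon_i$, distinct multi-indices $\alpha$ give distinct powers of $\tau$, because every $\alpha_i<K$. Let $\alpha(\pi)$ be the multi-index that gives the smallest power among those with $c_{\pi,\alpha}\not\equiv0$.

Choose $U_0,V_0\in GL_n$ such that $c_{\pi,\alpha(\pi)}(U_0,V_0)\ne0$ for all $\pi\in\mathscr P$. There is $\eta\in(0,1)$ such that, for all small $\tau$, this term dominates the expansion on each of the compact sets
$$\mathscr Z_s=\{U_0L\Delta_sL'V_0:\ \|L-I\|\le\eta,\ \|L'-I\|\le\eta\}.$$
Every $\pi\in\mathscr P$ thus has a constant nonzero sign on $\mathscr Z_s$. The matrices with these signs form a nonempty open set. By density it meets some class $\mathscr G_{i(s)}$, and since membership depends only on the signs, it is contained in that class. Hence $\mathscr Z_s\subset\mathscr G_{i(s)}$, with $i(s)$ independent of small $\tau$.

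*Step 2: No class contains two of these families.* Suppose that $i(s)=i(s')$ with $s\ne s'$. Let $j$ be the last index at which $s$ and $s'$ differ, with $s_j=1$ and $s'_j=-1$. We apply Proposition 2 to $\Theta=\mathscr Z_s\cup\mathscr Z_{s'}$, with
$$T_1=U_0,\qquad T_2=V_0^{-1}\,\mathrm{diag}\big(1,\dots,1,(s_{j+1}\epsilon_{j+1})^{-1},\dots,(s_n\epsilon_n)^{-1}\big).$$

If $j=1$, its hypothesis holds with $\Sigma=\{\pm\epsilon_1\}$ and $L=L'=I$.

If $j\ge2$, put $\varrho=\sqrt{\epsilon_{j-1}\epsilon_j}$, and let $\Sigma$ be the boundary of the flat cylinder
$$\{(a,z_j)\in\mathbb R^{j-1}\times\mathbb R:\ \|a\|\le\varrho,\ |z_j|\le\epsilon_j\}.$$
Given $z=(a,z_j)\in\Sigma$, let $\Delta=\Delta_{s'}$ if $z_j=-\epsilon_j$, and $\Delta=\Delta_s$ otherwise. Regard $a$ as a vector in $\mathbb R^n$ by appending zeros, and set
$$L'=I+\Delta^{-1}a\,e_j^\top,\qquad L=I+\frac{z_j-\Delta_{jj}}{\varrho^2}\,e_ja^\top.$$
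On the two flat faces we have $z_j=\Delta_{jj}$, and on the side we have $\|a\|=\varrho$. In both cases,
$$L\Delta L'e_j=a+z_je_j,\qquad L\Delta L'e_i=s_i\epsilon_ie_i\quad(i>j).$$
Moreover,
$$\|L'-I\|\le\frac{\varrho}{\epsilon_{j-1}}=\sqrt{\frac{\epsilon_j}{\epsilon_{j-1}}},\qquad\|L-I\|\le\frac{2\epsilon_j}\varrho=2\sqrt{\frac{\epsilon_j}{\epsilon_{j-1}}}.$$
Both norms are at most $\eta$ for small $\tau$. Then $U_0L\Delta L'V_0\in\Theta$, and the hypothesis of Proposition 2 holds again.

Thus $\Theta$ is not adaptable, although it is a compact subset of $\mathscr G_{i(s)}$. This contradiction shows that $s\mapsto i(s)$ is injective. Hence $N\ge2^n$.

*Upper bounds.* The $2^n$ patterns of nonzero signs of the leading principal minors define semialgebraic sets with dense union. By Lemma 2, each compact subset of one of them lies in some $\mathscr Ng_0$. These sets are therefore adaptable by Theorem 3(i).

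To cover all of $GL_n$, identify $\mathbb R^n$ with the polynomials $q$ of degree less than $n$. Define the invertible map $H_aq=(q(a),q'(a),\dots,q^{(n-1)}(a))$. For $B\in GL_n$, the $j$-th leading minor of $H_aB$ is the Wronskian of the first $j$ columns of $B$. It is a nonzero polynomial in $a$ of degree at most $j(n-1)$.

These degrees sum to less than $n^3$. So for some $a\in\{1,\dots,n^3\}$, all leading minors of $H_aB$ are nonzero. The choices of $a$ and of a sign pattern give $n^32^n$ semialgebraic sets that cover $GL_n$. They are adaptable because $H_aB\in\mathscr Ng_0$ is equivalent, by similarity, to $B\in\mathscr NH_a^{-1}g_0$. ∎

**Remark 6.** For $n\ge2$, the sign of the determinant is therefore not enough. The $n$ signs assumed for diagonal matrices in [15] are exactly as many bits as a dense set of full matrices requires. Theorems 3 and 4 concern the laws of Definition 1. They do not say that safety is impossible with less knowledge for controllers that switch, explore, or do without an invertible estimate.

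## 5. Examples

The following examples are worked analytically.

**Example 1.** Consider a planar vehicle with an unknown gain and an unknown misalignment of its actuator frame:
$$\dot x=Bu,\qquad B=a\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix},\qquad \tfrac12\le a\le2,\quad|\alpha|\le\bar\alpha.$$
Let $h=1-\|x\|^2$, $g=g_0=\Psi=I$, $A=B-I$ and $\bar d=0$.

The definiteness assumption of [15] requires $\bar\alpha<90^\circ$. For $\bar\alpha\ge90^\circ$, the class contains a matrix together with its negative. Its convex hull then contains zero, so it lies in no convex set of invertible matrices. For the same reason, no fixed multipliers can make the whole class definite or Hurwitz, or fix the sign of its first minor.

Uncorrected least squares does lose controllability here. With $v=u=e_1$, $y=Bu$ and $s=kt/(1+kt)$, equation (3) gives
$$\det(I+Z)=1-s+sa\cos\alpha.$$
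This vanishes in finite time whenever $\cos\alpha<0$.

Assumption 1 holds for every $\bar\alpha<180^\circ$. Condition (ii) of Theorem 2 holds with $\mathscr M=0$ and $\delta<\gamma$. The aCBF-QP is therefore feasible and safe for large enough gains. For $\bar\alpha=180^\circ$, the vectors $Be_2$ cover the unit circle, and Proposition 2 shows that the class is not adaptable. The threshold $180^\circ$ is thus exact.

**Example 2.** Let the misalignment be a uniformly distributed rotation $B\in SO(n)$, and let $g_0=I$. Then $B\in\mathscr N$ with probability one, because the analytic function $\det(I+B)$ does not vanish identically on the connected group $SO(n)$.

Multiplication by diagonal sign matrices of determinant one shows that the $2^{n-1}$ possible sign patterns of the leading minors are equally likely. A prescribed pattern thus has probability $2^{1-n}$. A positive definite symmetric part forces all leading minors to be positive, so it has at most this probability.

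## 6. Conclusion

For the continuous adaptive laws of Definition 1, the weakest open, coordinate-free substitute for a known control direction is that $\tilde gg_0^{-1}$ have no eigenvalue in $(-\infty,0]$. Under this condition, a smooth correction of least squares gives a feasible and safe aCBF-QP controller in the setting of Theorem 2. Among semialgebraic descriptions, exactly $n$ bits of prior knowledge are needed to cover a dense set of $n$-input plants. Input constraints remain open, as does the number of bits needed when the condition number is bounded.

## Appendices

The first lemma is the real case of a result in [20]. The second is a version, uniform on compact sets, of a consequence of the Fisher–Fuller theorem [23]. We include proofs for completeness.

**Lemma 1.** *A matrix $B$ belongs to $\mathscr N$ if and only if there is a real matrix $M$ with $\mathrm{He}(M)\succ0$ and $\mathrm{He}(MB)\succ0$.*

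*Proof.* Suppose that such an $M$ exists and that $Bv=-av$ with $a\ge0$ and $v\ne0$. Then $v^\top MBv=-a\,v^\top Mv\le0$, a contradiction.

Conversely, let $B\in\mathscr N$. Its principal square root $C$ is real and has its spectrum in the open right half-plane. Lyapunov's theorem gives $X=X^\top\succ0$ with $\mathrm{He}(XC)\succ0$. Put $M=XC^{-1}$. Then $\mathrm{He}(MB)=\mathrm{He}(XC)\succ0$ and $C^\top\mathrm{He}(M)C=\mathrm{He}(XC)\succ0$. ∎

**Lemma 2.** *Let $\Theta$ be a compact set of matrices whose leading principal minors have a common pattern of nonzero signs. Then $\Theta\subset\mathscr Ng_0$ for some invertible diagonal matrix $g_0$.*

*Proof.* After multiplying on the right by a diagonal sign matrix, we may assume that all leading minors are positive. It suffices to find a positive diagonal $\Delta$ such that $\det(B+t\Delta)>0$ for all $t\ge0$ and $B\in\Theta$.

We use induction on $n$, the case $n=1$ being immediate. Let $B'$ be the leading block of $B$ of order $n-1$, and let $\Delta'$ work for all these blocks. For $\Delta=\mathrm{diag}(\Delta',a)$,
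$$\det(B+t\Delta)=\det\big(B+t\,\mathrm{diag}(\Delta',0)\big)+at\det(B'+t\Delta').$$
By compactness there are $c,c'>0$ such that the first term is at least $\det B-c't(1+t)^{n-2}$ and $\det(B'+t\Delta')\ge c(1+t)^{n-1}$. The choice $a=c'/c$ makes the sum positive. ∎
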